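\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\hb}{\mathbf h}
\newcommand{\ab}{\mathbf a}
\newcommand{\zb}{\mathbf z}
\newcommand{\eb}{\mathbf e}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Qb}{\mathbf Q}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Multi-User Scheduling with a Linear MMSE Receiver: A Tight Logarithmic Approximation over Flat Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base-station with $N_r$ antennas and a linear MMSE receiver that must select at most $T$ out of $K$ single-antenna users on a frequency-flat channel. The channel vectors are arbitrary, and $K$, $T$ and $N_r$ are all part of the input. Let $n=\min\{T,N_r\}$. We give a deterministic polynomial-time algorithm that approximates the maximum sum rate within $\ln n+O(1)$ and the maximum weighted sum rate within $2\ln n+O(1)$. We then show that the first ratio is optimal, including its leading constant: unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial-time algorithm attains $(1-\epsilon)\ln n$. The hard instances have exponentially large SNR. A very large SNR is necessary, since with equal weights the same algorithm has ratio $O(\log\log{\rm SNR})$. Both results extend to uplink power control and to downlink linear precoding under a total power constraint. Finally, for LTE uplink scheduling with contiguous, completely overlapping allocations and channels that are flat within each allowed allocation, we obtain a polynomial-time $O(\log n)$ approximation. The local ratio method for that problem has ratio $T+1$ and enumerates about $K^T$ user groups.
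\end{abstract}

\section{Introduction}
A multi-antenna base-station (BS) can serve several users on the same resource block (RB), and the benefit depends on which users are grouped together. Prasad, Zhang, Zhu and Rangarajan \cite{PZZR} formulated this multi-user (MU) scheduling problem for the LTE uplink. Without knapsack constraints, their local ratio algorithm comes within a factor $T+1$ of the optimum, where $T$ bounds the number of users per RB. It evaluates $O(K^TN^2)$ metrics for $K$ users and $N$ RBs. Both bounds suit $T=2$, but neither is useful for a large array that serves dozens of users at once.

When groups cannot be enumerated, the receiver matters. With successive interference cancelation (SIC), the weighted sum rate on an RB is a monotone submodular function of the group \cite{PZZRb}, so the greedy rule is within a factor $e/(e-1)$ of the optimum \cite{NWF}. With the linear minimum mean square error (MMSE) receiver this function is neither monotone nor submodular. The difficulty is already visible in \cite{PZZR}, where the user pre-selection rule for SIC has a guarantee and the rule for MMSE has none. We ask how well users can be selected for a linear receiver in polynomial time.

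Throughout, users have one antenna and full buffers and employ Gaussian codes, and the BS knows the channels. Approximation ratios are written as numbers at least one, and $n=\min\{T,N_r\}$. The contributions are the following.
\begin{enumerate}
\item On a flat channel, a deterministic algorithm attains ratio $\ln n+30$ for the sum rate and $2\ln n+23$ for arbitrary weights (Theorem~\ref{thm:alg}). Its running time is a fixed polynomial in the input length. Its selected users transmit at full power, yet the guarantee holds against the optimum with power control. Each knapsack constraint on the users costs only an additive constant.
\item Unless ${\rm NP}\subseteq{\rm BPP}$, the sum rate on one flat RB cannot be approximated within $(1-\epsilon)\ln n$ when the SNR is unrestricted (Theorem~\ref{thm:hard}). Thus $\ln n$ is the approximation threshold for the sum rate, and the weighted problem is determined within a factor of two. In particular, scheduling for MMSE is harder to approximate than scheduling for SIC.
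\item The same leading terms hold for linear precoding in a flat single-cell downlink with a total power constraint (Corollary~\ref{cor:dl} and Theorem~\ref{thm:hard}).
\item For the multi-RB problem of \cite{PZZR} without knapsack constraints, we obtain ratio $O(\log n)$ in polynomial time if the channels are flat within each allowed chunk of RBs (Theorem~\ref{thm:band}). Some such condition is needed. With DFT spreading and arbitrary frequency selectivity, ratio $n^{1-\epsilon}$ is NP-hard (Proposition~\ref{prop:sel}).
\end{enumerate}

\subsection{Related Work}
User selection for linear processing is surveyed in \cite{survey}, and \cite{PS} is a recent optimization-based treatment. Greedy selection \cite{DS05} and semi-orthogonal selection \cite{YG} are standard. The latter is asymptotically optimal for i.i.d.\ fading as the number of users grows. For precoder design, the weighted MMSE method \cite{CACC,SRLH} converges to a stationary point. None of these results bounds the loss on an arbitrary channel. NP-hardness of rate maximization is known for interference channels \cite{LZ,LDL}, where a reduction can choose separate cross gains at each receiver. The related maximum volume problem is also hard \cite{CM}. For the single-cell problem studied here, we know of no earlier polynomial-time algorithm with a logarithmic ratio, and of no earlier super-constant lower bound.

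Our proofs borrow several ideas. Lemma~\ref{lem:round} is a deterministic version, with prices, of determinantal rounding in experimental design \cite{NST,DLM}. Bounding a rate by an affine function of the mean square error underlies \cite{CACC,SRLH}. The reduction starts from the label cover theorem of \cite{MR,DSt}. Its use of logarithmically many scales of equal value resembles the hardness proof for unique coverage \cite{DFHS}. Section~\ref{sec:band} uses the stack of \cite{BBFNS,PZZR} with the inflated acceptance test of Chekuri and Quanrud \cite{CQ}.

\section{MU Scheduling with a Linear Receiver}
User $u\in\{1,\dots,K\}$ has a weight $\alpha_u>0$ and a nonzero channel vector $\hb_u\in\mathbb C^{N_r}$, which absorbs its power budget. The noise covariance is $\Ib$. All data are rational and written in binary. If the users transmit at fractions $p\in[0,1]^K$ of their budgets, the MMSE SINRs and the weighted sum rate are
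\begin{equation}
s_u(p)=p_u\hb_u^\dagger\Big(\Ib+\sum_{v\ne u}p_v\hb_v\hb_v^\dagger\Big)^{-1}\hb_u,\qquad
W(p)=\sum_u\alpha_u\ln(1+s_u(p)).
\end{equation}
We identify a set $S$ of users with its indicator vector. The user selection problem is
\begin{equation}
\max\{W(S):|S|\le T\}.\tag{P1}
\end{equation}
Lowering the powers of other users never decreases $s_u$, and we use this fact freely.

Let $\Ab(p)=\Ib+\sum_vp_v\hb_v\hb_v^\dagger$ and $D(p)=\det\Ab(p)$, and let $D_u(p)$ be $D(p)$ with $p_u$ set to zero. The rank-one update formulas give
\begin{equation}\label{eq:lev}
\frac{s_u(p)}{1+s_u(p)}=p_u\hb_u^\dagger\Ab(p)^{-1}\hb_u=1-\frac{D_u(p)}{D(p)}.
\end{equation}
Summing over the users, we define
\begin{equation}
F(p)=\sum_u\frac{s_u(p)}{1+s_u(p)}=N_r-\tr\Ab(p)^{-1}.
\end{equation}
This function is concave. It is at most $N_r$ and at most the number of active users.

To treat several constraints at once, give each user a size $\sigma_u\in(0,1]$ and write $\sigma(S)=\sum_{u\in S}\sigma_u$. Problem (P1) has $\sigma_u=1/T$. To \emph{trim} $S$ means to leave it unchanged if $\sigma(S)\le1$, and otherwise to replace it by a subset of size in $[1/2,1]$. A single user or a prefix of $S$ is such a subset. Put $\Gamma=\max_u\alpha_u/\min_u\alpha_u$ and $P=\max_u\|\hb_u\|^2$.

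Algorithm I tries a range of target values $V$. Its main module, Algorithm IIa, solves a concave program and rounds the solution by Lemma~\ref{lem:round} below. Algorithm IIb handles users of very large weight. The grids are geometric with ratio $1+\varepsilon$, where $\varepsilon$ is a sufficiently small constant multiple of $1/K$.

\begin{table}[ht]
\caption{\bf Algorithm I: User selection for the MMSE receiver}
\begin{algorithmic}[1]
\STATE Record every singleton, and let $V_1=\max_uW(\{u\})$.
\STATE For each grid value $V\in[V_1,2KV_1]$, record the output of Algorithm IIb, and the output of Algorithm IIa for each grid value $w\in[V/K,3V]$.
\STATE Output a recorded set with the largest $W$.
\end{algorithmic}
\end{table}

\begin{table}[ht]
\caption{\bf Algorithm IIa: Concave module with parameters $V,w$}
\begin{algorithmic}[1]
\STATE Set $\lambda_u=2V\sigma_u$ and define $\kappa_u(w)$ by $\alpha_u\ln(1+\kappa_u(w))=\max\{w-\alpha_u,\lambda_u\}$.
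\STATE Find $x$ attaining $\Psi(w)=\max_{x\in[0,1]^K}\{F(x)-\sum_u\kappa_u(w)x_u\}$.
\STATE Round $x$ to a set $S$ by Lemma~\ref{lem:round}.
\STATE Simultaneously delete all users with $s_u(S)\le\kappa_u(w)$. Trim and output the result.
\end{algorithmic}
\end{table}

\begin{table}[ht]
\caption{\bf Algorithm IIb: Heavy user module with parameter $V$}
\begin{algorithmic}[1]
\STATE Trim and output $\{u:\alpha_u\ge2V,\ \alpha_u\|\hb_u\|^2\ge4V\sigma_u\}$.
\end{algorithmic}
\end{table}

\begin{theorem}\label{thm:alg}
Algorithm I runs in deterministic polynomial time and returns a set $\hat S$ with $\sigma(\hat S)\le1$. Let $p\in[0,1]^K$ have support $S^*$ with $\sigma(S^*)\le J$ and $\min\{|S^*|,N_r\}\le n$, where $n\ge1$. Then $W(p)/W(\hat S)$ is at most each of
\begin{align}
&2\ln n+16J+7,\label{eq:b1}\\
&\ln n+3\ln\Gamma+22J+8,\label{eq:b2}\\
&2\ln\big(\Gamma+\Gamma\ln(1+P)\big)+16J+5.\label{eq:b3}
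\end{align}
In particular, (P1) is approximated within $2\ln n+23$, and within $\ln n+30$ if the weights are equal.
\end{theorem}

\begin{IEEEproof}
We may assume $n,J\le K$. We first argue as if all computations were exact and every $w\in[V/K,3V]$ were tried. Let $V$ be the least grid value above $W(\hat S)$. It exists because $W(\hat S)\le KV_1$. Every recorded set has value below $V$. For $u\in S^*$ write
\[
s_u=s_u(p),\qquad y_u=\ln(1+s_u),\qquad \tau_u=\frac{s_u}{1+s_u}=1-e^{-y_u}.
\]

\emph{Heavy users.} Let $S$ be a set of users with weights at least $2V$, and put $X=\sum_{u\in S}\alpha_u\|\hb_u\|^2$. By (\ref{eq:lev}) and $\ln(1+s)\ge s/(1+s)$,
\[
W(S)\ge\frac{X}{1+\sum_{u\in S}\|\hb_u\|^2}\ge\frac{X}{1+X/(2V)}.
\]
Hence the output of Algorithm IIb has $X<2V$. Trimming therefore removed nothing, since a subset of size at least $1/2$ would have $X\ge2V$. As $y_u\le\|\hb_u\|^2$, it follows that
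\begin{equation}\label{eq:heavy}
\sum_{u\in S^*:\,\alpha_u\ge2V}\alpha_uy_u\le2V+4JV.
\end{equation}
Let $S'=\{u\in S^*:\alpha_u<2V\}$. Singletons are recorded, so $\alpha_u(1+y_u)\le3V$ for $u\in S'$.

\emph{An upper bound on $\Psi$.} We claim that for all $s\ge0$,
\begin{equation}\label{eq:tan}
w\,\frac{s-\kappa_u(w)}{1+s}\le\alpha_u\ln(1+s).
\end{equation}
This is clear if $w\le\alpha_u$. Otherwise put $\omega=w/\alpha_u>1$ and $y=\ln(1+s)$. The left side divided by $\alpha_u$ is at most $\omega(1-e^{\omega-1-y})\le\omega-e^{\omega-1-y}\le y$.

By Lemma~\ref{lem:round} and (\ref{eq:tan}), the set left by the deletions in Algorithm IIa has value at least $w\Psi(w)$. Each of its users has weighted rate at least $\lambda_u$. If trimming changed this set, the output would have value at least $2V\cdot\frac12=V$, which is impossible. Thus
\begin{equation}\label{eq:psi}
\Psi(w)\le V/w.
\end{equation}

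\emph{A lower bound on $\Psi$.} For $u\in S'$ define
\[
g_u(w)=\max_{0\le t\le1}\Big\{\frac{ts_u}{1+ts_u}-\kappa_u(w)\,t\Big\}\in[0,\tau_u],
\]
and let $t_u$ attain the maximum. Take $x_u=t_up_u$ on $S'$ and $x_u=0$ elsewhere. Then $s_u(x)\ge t_us_u$ and $x_u\le t_u$, so $\Psi(w)\ge\sum_{S'}g_u(w)$. Also $\sum_{S'}\tau_u\le F(p)\le n$. Therefore
\begin{equation}\label{eq:level}
\sum_{u\in S'}g_u(w)\le\min\{n,V/w\},\qquad0<w\le3V,
\end{equation}
where for $w<V/K$ the minimum equals $n$.

\emph{Integrating over $w$.} Fix $u\in S'$ and drop the subscript. On $(0,\alpha]$ the threshold $\kappa=e^{\lambda/\alpha}-1$ is constant, and
\begin{equation}\label{eq:low}
\int_0^\alpha g(w)\,dw\ge\alpha\tau-2\lambda.
\end{equation}
For $\lambda\le\alpha$ this follows from $t=1$ and $\kappa\le2\lambda/\alpha$. For $\lambda>\alpha$ the right side is negative.

Next suppose $\kappa\le s$. Put $r=\sqrt{\kappa/s}$ and choose $t\in[0,1]$ with $ts/(1+ts)=\tau(1-r)$. Since $1-\tau(1-r)\ge r$, we have $\kappa t=r^2ts\le r\tau(1-r)$, and hence $g\ge\tau(1-r)^2$. If $w=\alpha(1+y-z)\ge\alpha+\lambda$ with $z\ge0$, then $\kappa\le s$ and $r^2\le(1+\kappa)/(1+s)=e^{-z}$. Omitting the interval $[\alpha,\alpha+\lambda]$ loses at most $\lambda$. Together with (\ref{eq:low}), this gives
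\begin{equation}\label{eq:int}
\int_0^{\alpha(1+y)}g(w)\,dw\ge\alpha\tau B(y)-3\lambda,
\end{equation}
where
\[
B(y)=1+\int_0^y(1-e^{-z/2})^2dz=y-2+4e^{-y/2}-e^{-y}.
\]
We need two elementary estimates:
\begin{equation}\label{eq:elem}
y\le2\tau B(y),\qquad y\le\tau B(y)+3\tau.
\end{equation}
The second follows from $B(y)\ge y-2$ and $\tau\ge y/(1+y)$. For the first, if $y\le1$ then $y/(2\tau)\le(1+y)/2\le1\le B(y)$. If $y\ge1$ then $y/(2\tau)-y/2=y/(2e^y-2)<0.3$. On the other hand, the convex function $B(y)-y/2$ has its minimum at $e^{-y/2}=1-1/\sqrt2$, where it exceeds $0.31$.

\emph{The three bounds.} Let $I$ be the sum over $S'$ of the integrals in (\ref{eq:int}). Since $\sum_{S'}\lambda_u\le2JV$,
\begin{equation}\label{eq:sum}
\sum_{S'}\alpha_u\tau_uB(y_u)\le I+6JV.
\end{equation}
With (\ref{eq:heavy}) and the first estimate in (\ref{eq:elem}), this yields $W(p)\le2I+(16J+2)V$. By (\ref{eq:level}), $I\le V(1+\ln3n)$, so $W(p)\le V(2\ln n+16J+6.2)$.

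If $S'$ is empty, all three bounds follow from (\ref{eq:heavy}). Otherwise let $\alpha_0$ be its least weight. The sum in (\ref{eq:level}) is constant on $(0,\alpha_0]$. Its integral over $(0,w_1]$ is therefore at most $V(1+\ln(w_1/\alpha_0))$ whenever $\alpha_0\le w_1\le3V$. Taking $w_1=\max_{S'}\alpha_u(1+y_u)$ gives
\[
W(p)\le V\big(2\ln(\Gamma+\Gamma\ln(1+P))+16J+4\big).
\]
Taking $w_1=\max_{S'}\alpha_u$ and using (\ref{eq:low}) gives $\sum_{S'}\alpha_u\tau_u\le V(1+\ln\Gamma)+4JV$. Then (\ref{eq:heavy}), (\ref{eq:sum}) and the second estimate in (\ref{eq:elem}) give
\[
W(p)\le V(\ln n+3\ln\Gamma+22J+7.1).
\]

\emph{Finite precision.} A user with $\kappa_u(w)\ge\|\hb_u\|^2$ can be given $x_u=0$ without loss, because $\partial F/\partial x_u\le\|\hb_u\|^2$. So only thresholds of polynomial bit length are needed, and we round them upward by at most $\varepsilon/K$. The ellipsoid method solves the concave program to additive error $\varepsilon$ in polynomial time. Since $\Psi$ is nonincreasing and $V/w\ge1/3$, these errors and the grid for $w$ weaken (\ref{eq:psi}) by a factor $1+O(\varepsilon)$. The grid for $V$ and the approximate comparison of logarithms cost another such factor. The least of the three bounds is $O(K)$, and each has additive slack at least $0.8$. The slack absorbs these factors.
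\end{IEEEproof}

\begin{lemma}\label{lem:round}
Given $x\in[0,1]^K$ and $\kappa_1,\dots,\kappa_K\ge0$, one can find in polynomial time a set $S$ within the support of $x$ such that
\[
\sum_{u\in S}\frac{s_u(S)-\kappa_u}{1+s_u(S)}\ge F(x)-\sum_u\kappa_ux_u.
\]
\end{lemma}
\begin{IEEEproof}
Consider
\[
M(x)=\frac{\sum_u\big(D(x)-D_u(x)-\kappa_ux_uD_u(x)\big)}{D(x)}.
\]
By (\ref{eq:lev}) and $D_u\le D$, the value $M(x)$ is at least the right side of the claim, and $M(S)$ equals the left side. Each variable multiplies a rank-one matrix, so $D$ is affine in each variable separately. The numerator is too, since $D_u$ does not depend on $x_u$. A ratio of affine functions with a positive denominator is monotone on $[0,1]$. We can thus move the fractional coordinates one at a time to the better endpoint without decreasing $M$.
\end{IEEEproof}

\begin{remark}
The parameter $w$ is the value that the scheduler demands from one spatial dimension, and $F$ counts the dimensions in use. An optimal schedule may combine dimensions of very different values, whereas Algorithm IIa commits to one. The integral of $\min\{n,V/w\}$ is the cost of this commitment. Section~\ref{sec:hard} shows that the cost is unavoidable.
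\end{remark}

Theorem~\ref{thm:alg} covers $J$ knapsack constraints $\sum_{u\in S}\beta_u^q\le1$ with $\beta_u^q\in[0,1]$, one of which is $|S|\le T$. It suffices to take $\sigma_u=\max_q\beta_u^q$. The theorem also covers the downlink. There the BS chooses precoders $\mathbf f_u$, at most $T$ of them nonzero, with $\sum_u\|\mathbf f_u\|^2\le P_0$. User $u$ has SINR $|\hb_u^\dagger\mathbf f_u|^2/(1+\sum_{v\ne u}|\hb_u^\dagger\mathbf f_v|^2)$.

\begin{corollary}\label{cor:dl}
On a flat channel with a total power constraint, the weighted sum rate of downlink linear precoding can be approximated in polynomial time within $2\ln n+O(1)$. For equal weights the ratio is $\ln n+O(1)$.
\end{corollary}
\begin{IEEEproof}
By uplink--downlink duality \cite{VT,SB}, a tuple of SINRs is achievable in this downlink if and only if it is achievable in the uplink with the same vectors and total power $P_0$. The precoders are obtained from the MMSE filters by solving a linear system. It therefore suffices to treat that uplink.

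For $0\le i\le\lceil\log_2K\rceil$, make a copy of each user with power budget $2^{-i}P_0$ and size $\max\{1/T,2^{-i}\}$. Represent each user of an optimal solution by its smallest copy with a sufficient budget. These copies have total size at most $1+2+1=4$, so Theorem~\ref{thm:alg} applies with $J=4$. Its output has at most $T$ copies and total power at most $P_0$. Merge copies of the same user by adding their powers $q_i$. This leaves the interference to other users unchanged. It loses no rate, because for every gain $\gamma\ge0$,
\[
\sum_i\ln\Big(1+\frac{\gamma q_i}{1+\gamma\sum_{j\ne i}q_j}\Big)\le\ln\Big(1+\gamma\sum_iq_i\Big).
\]
\end{IEEEproof}

\section{Hardness of Approximation}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$. Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized polynomial-time algorithm approximates (P1) within $(1-\epsilon)\ln K$, even with equal weights and $T=N_r\le K$. The instances have integer channel entries of polynomial bit length. The same holds with power control, with no limit on the number of selected users, for the zero-forcing receiver, and for downlink linear precoding with a total power constraint.
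\end{theorem}

\begin{IEEEproof}
We pass through a problem of linear algebra. Let $\ab_1,\dots,\ab_K\in\mathbb Z^{N_r}$. The coordinates are divided into stages $1,\dots,L$, with associated integers $1\le c_1<\dots<c_L$. The \emph{$j$-prefix} of a vector is its restriction to stages $1,\dots,j$. For $u\in S$, let $j(u)$ be the least $j$ such that the $j$-prefix of $\ab_u$ lies outside the span of the $j$-prefixes of the other members of $S$. Call $u$ \emph{resolved} if such a $j$ exists, and put
\[
\val(S)=\sum_{u\in S\ {\rm resolved}}\frac1{c_{j(u)}}.
\]
Proposition~\ref{prop:gap} in the Appendix shows that the following two cases are NP-hard to distinguish under randomized reductions. Here $\eta>0$ is an arbitrarily small constant and $m\ge1$ is a given integer.
\begin{itemize}
\item Some $S$ with $|S|\le N_r$ has $\val(S)\ge(1-6\eta)m\ln K$.
\item Every $S$ has $\val(S)\le(1+2\eta)m$.
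\end{itemize}

Obtain $\hb_u$ from $\ab_u$ by multiplying each coordinate of stage $j$ by $2^{\lceil\Lambda/c_j\rceil}$, and let all weights be one. Let $d_u(S)$ be the distance from $\hb_u$ to the span of the other channel vectors in $S$. There is a number $b$, polynomial in the input length and independent of $\Lambda$, such that every resolved $u$ satisfies
\begin{equation}\label{eq:dist}
\big|\log_2d_u(S)-\Lambda/c_{j(u)}\big|\le b.
\end{equation}
For the upper bound, subtract a combination of the other vectors that cancels the $(j(u)-1)$-prefix. For the lower bound, use a functional on the $j(u)$-prefix that is one on $\ab_u$ and zero on the others, and rescale it by the inverse coordinate factors. In both cases Cramer's rule provides coefficients of polynomial bit length that do not depend on $\Lambda$.

At unit powers the zero-forcing SINR is $d_u(S)^2$, and the MMSE SINR is no smaller. Hence every $S$ achieves sum rate at least $(2\ln2)\Lambda\val(S)-O(Kb)$, after its unresolved users are dropped.

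Conversely, take any powers $p_u\le K$. Remove the users with SINR below $2K$, whose total rate is $O(K\log K)$. Let $S$ be the remaining set, with new SINRs $s_u\ge2K$, and let $\Qb$ be the Gram matrix of the vectors $\sqrt{p_u}\hb_u$ for $u\in S$. The diagonal entries of $(\Ib+\Qb)^{-1}$ are $1/(1+s_u)$, so its trace is at most $1/2$. Thus $\Qb\succeq\Ib$, all users in $S$ are resolved, and $\Qb^{-1}\preceq2(\Ib+\Qb)^{-1}$. Since $(\Qb^{-1})_{uu}=1/(p_ud_u(S)^2)$, we get $1+s_u\le2Kd_u(S)^2$. By (\ref{eq:dist}), the original sum rate is at most $(2\ln2)\Lambda\val(S)+O(K(b+\log K))$.

A polynomially large $\Lambda$ makes both error terms smaller than $\eta\Lambda$. The optimal sum rates in the two cases then differ by a factor at least $(1-O(\eta))\ln K$. The lower bound used zero-forcing, unit powers and at most $N_r$ users. The upper bound allowed MMSE, all powers up to $K$ and any number of users. This proves the claim for each uplink variant. Duality with $P_0=K$ proves it for the downlink.
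\end{IEEEproof}

\begin{remark}
These instances have $\ln\ln P=O(\ln K)$. Hence, for equal weights, the dependence on $P$ in (\ref{eq:b3}) is also optimal up to a constant factor, under the same assumption.
\end{remark}

\section{Scheduling over Many Resource Blocks}\label{sec:band}
We return to the contiguity and complete overlap constraints of \cite{PZZR}. A \emph{chunk} is an interval of the $N$ RBs. A schedule consists of pairs $(U,c)$ with disjoint allowed chunks $c$ and disjoint user groups $U$, each of at most $T$ users. There are no knapsack constraints. Suppose that each user's channel is flat within each allowed chunk. For example, the whole band may be flat, or chunks may be confined to coherence bands. User $u$ then has one vector $\hb_{u,c}$ on chunk $c$, which accounts for the division of its power among the RBs. The value $W_c(U)$ of a pair is the function $W$ for these vectors and the weights $|c|\alpha_u$.

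\begin{theorem}\label{thm:band}
For channels that are flat within each allowed chunk, the maximum total value of a schedule can be approximated within $16\ln n+248$ in deterministic time polynomial in $N$ and the input length.
\end{theorem}

\begin{IEEEproof}
We first solve a priced problem on one chunk $c$. Given prices $b_u\ge0$, the \emph{surplus} of a group is $\sum_u\max\{\rho_u-b_u,0\}$, where $\rho_u$ is the weighted rate of $u$ in that group. We find a group whose surplus $\mu_c$ satisfies
\begin{equation}\label{eq:price}
W_c(U)\le(8\ln n+92)\mu_c+32\sum_{u\in U}b_u\qquad\text{whenever }|U|\le T.
\end{equation}
Discard users with $W_c(\{u\})\le2b_u$, since the last term pays for them. If none remain, take the empty group. Otherwise let $V_1$ be the best remaining single-user value. For $V=2^iV_1$ with $0\le i\le\lceil\log_2T\rceil+1$, run Algorithm I with sizes $\max\{1/T,b_u/V\}$. Among the outputs and the singletons, keep a group of largest surplus.

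We have $V_1/2\le\mu_c\le TV_1$, so some tried $V$ lies in $(\mu_c,2\mu_c]$. Its output has total price at most $V$, and hence value less than $2V$. The remaining users of $U$ have total size at most $J=1+\sum b_u/V$. Now (\ref{eq:b1}) gives (\ref{eq:price}).

Start with zero prices and an empty stack, and process the chunks in order of their last RB. For chunk $c$, compute the group above at the current prices. Let $z_c$ be the total gain of the stacked chunks that meet $c$. If $\mu_c>2z_c$, push $c$ and its group with gain $\delta_c=\mu_c-z_c$, and replace $b_u$ by $\max\{b_u,\rho_u\}$ for each user in the group. At the end, pop the stack and keep each chunk that meets no chunk already kept. Leave each user only in a kept group where its recorded weighted rate is largest.

Let $\Delta$ be the sum of all gains. Every stacked chunk is kept or meets a kept chunk pushed later, so $\sum_{c\ {\rm kept}}\mu_c\ge\Delta$. The price increments of a user at kept chunks sum to at most its largest weighted rate among those chunks. The output therefore has value at least $\Delta$.

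Pushed chunks have $\mu_c\le2\delta_c$, so the final prices sum to at most $2\Delta$. For every $c$, the surplus $\mu_c$ is at most twice the total gain of the pushed chunks whose last RB lies in $c$. Summing (\ref{eq:price}) over an optimal schedule bounds its value by $(8\ln n+92)\cdot2\Delta+64\Delta$.
\end{IEEEproof}

The case $N=1$ and Theorem~\ref{thm:hard} show that this order is optimal. Now allow arbitrary frequency selectivity. With DFT spreading, the MMSE rate of user $u$ on chunk $c$ is
\[
-|c|\ln\Big(\frac1{|c|}\sum_{i\in c}\frac1{1+s_{u,i}}\Big),
\]
where $s_{u,i}$ is its SINR on RB $i$.

\begin{proposition}\label{prop:sel}
With these rates and arbitrary channels on the RBs, it is NP-hard to approximate the maximum sum rate within $n^{1-\epsilon}$, for every fixed $\epsilon>0$.
\end{proposition}
\begin{IEEEproof}
Take a graph on the $K$ users with $E\ge1$ edges and independence number $a$. Set $T=N_r=K$ and $N=KE$, and assign the edges cyclically to the RBs. On an RB of edge $uv$, both $u$ and $v$ have channel $\eb_u$, and every other user $u'$ has channel $\eb_{u'}$. Each user divides a budget $P=N^2(4E)^K$ equally over its chunk.

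A maximum independent set on the whole band has value $aN\ln(1+P/N)\ge\frac12aN\ln(1+P)$. In any schedule, chunks shorter than $E$ contribute at most $KE\ln(1+P)$ in total. On any other chunk, a user grouped with a neighbor has SINR at most one on at least a fraction $1/(2E)$ of the RBs. Its rate is then at most $|c|\ln(4E)$. The remaining users of the group form an independent set. So the optimum is at most $(a+2)N\ln(1+P)$, and it determines $a$ within a factor of six. Approximating $a$ within $K^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ \cite{Z}.
\end{IEEEproof}

\section{Conclusions and Future Research}
On a flat channel with unrestricted SNR, and assuming ${\rm NP}\not\subseteq{\rm BPP}$, the best polynomial-time ratio for the sum rate under linear processing is $(1+o(1))\ln n$. This holds in both the uplink and the downlink. For arbitrary weights the leading constant lies between one and two, and its value remains open. The results are worst-case statements. We have not optimized the additive constants or run simulations, and enumeration remains preferable for very small $T$. Extensions to multi-antenna users, finite modulation and coding sets, and channels with few taps would be of interest.

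\section{Appendix: Proposition~\ref{prop:gap} and its Proof}
A label cover instance consists of a bipartite graph with edge set $E$, left and right alphabets $\Sigma$ and $\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The value of the instance is the largest fraction of edges that can be satisfied. We use the following theorem of Dinur and Steurer \cite{DSt}, which builds on \cite{MR}. For every constant $C$, it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-C}$, where $\nu$ is the size of the instance, including its alphabets. We take $C=5$ and assume that $\nu$ is large.

\begin{proposition}\label{prop:gap}
Fix $\eta\le1/10$ with $1/\eta$ an integer. A randomized polynomial-time reduction maps a label cover instance to vectors $\ab_1,\dots,\ab_K\in\mathbb Z^{N_r}$ with $N_r\le K$, a division into stages, and integers $m,c_1,\dots,c_L$. With probability at least $0.9$ the following hold.
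\begin{enumerate}
\item If the value is $1$, some $S$ with $|S|\le N_r$ has $\val(S)\ge(1-6\eta)m\ln K$.
\item If the value is at most $(\ln\nu)^{-5}$, every $S$ has $\val(S)\le(1+2\eta)m$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Construction.} Set
\[
L=\lceil\eta^{-2}\ln\nu\rceil,\qquad G=L/\eta,\qquad\xi=\eta^2/G,
\]
\[
c_0=0,\qquad c_1=1,\qquad c_j=\lceil(1+\eta)c_{j-1}\rceil\ \ (j\ge2),\qquad k_j=Gc_j.
\]
For large $\nu$ we have $\xi^4\ge(\ln\nu)^{-5}$. Lemma~\ref{lem:base}, stated and proved below, provides $m=|E|/\xi$ groups of $|\Sigma|$ options each. Option $o$ belongs to group $g(o)$ and has an integer vector $\zb_o$.

The users are the pairs $u=(i,o)$ with $1\le i\le c_L$. We call $i$ the \emph{copy} of $u$. Define
\[
\zb_u^{(k)}=(\zb_o,\,i\zb_o,\,\dots,\,i^{k-1}\zb_o),\qquad r_k(S)=\rk\{\zb_u^{(k)}:u\in S\}.
\]
The coordinates, which are the antennas, are the pairs $q=(i,g)$ of a copy and a group. Such a coordinate lies in stage $j$ if $c_{j-1}<i\le c_j$. Thus a $j$-prefix has $mc_j$ coordinates. For each $q$ in stage $j$, draw a random integer vector $\theta_q$ and set
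\begin{equation}\label{eq:a}
\ab_u(q)=\mathbf 1[q=(i,g(o))]+\langle\theta_q,\zb_u^{(k_j)}\rangle,\qquad u=(i,o).
\end{equation}
We call $(i,g(o))$ the \emph{own coordinate} of $u$. The $j$-prefix of the second term is a linear function of $\zb_u^{(k_j)}$, the same for all users.

We have $N_r=mc_L$, $K=|\Sigma|N_r$ and $c_L\le(1+\eta)^L/\eta$. For large $\nu$,
\begin{equation}\label{eq:K}
\ln K\le\eta L+4\ln\nu\le(1+4\eta)\eta L,
\end{equation}
so $K$ is polynomial in $\nu$. All random entries, here and in Lemma~\ref{lem:base}, are independent and uniform on $\{1,\dots,100LK2^K\}$. All numbers have polynomial bit length.

With probability at least $0.99$, the following holds for all $S$ and $j$:
\begin{equation}\label{eq:gen}
r_{k_l}(S)\ge mc_l\ \text{ for all }l\le j\quad\Longrightarrow\quad\text{the $j$-prefixes of $S$ span }\mathbb Q^{mc_j}.
\end{equation}
To see this, fix $S$ and $j$ satisfying the hypothesis. For $q$ in stage $l$, the row $(\langle\theta_q,\zb_u^{(k_l)}\rangle)_{u\in S}$ ranges over a space of dimension at least $mc_l$ as $\theta_q$ varies. We can therefore choose these rows one after another, in order of stage, to be linearly independent. So some $mc_j\times mc_j$ minor of the $j$-prefixes in (\ref{eq:a}) is a polynomial in the $\theta_q$ with nonzero top-degree part. Its degree is at most $K$. The Schwartz--Zippel lemma and a union bound over the $L2^K$ pairs $(S,j)$ give (\ref{eq:gen}). Assume from now on that (\ref{eq:gen}) and the conclusions of Lemma~\ref{lem:base} hold.

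\emph{Value $1$.} Take the options of Lemma~\ref{lem:base}(1) in every copy. This gives exactly one user for each own coordinate. Let $\mathcal W$ be the span of the second terms in (\ref{eq:a}) over these users. The $j$-prefixes of $\mathcal W$ form a space of dimension at most $k_j\xi m=\eta^2mc_j$.

Order the coordinates by stage. Call a coordinate a \emph{pivot} if, as a functional on $\mathcal W$, it is not a combination of earlier coordinates. There are at most $\eta^2mc_j$ pivots in the first $j$ stages. Let $S$ consist of the chosen users whose own coordinates are not pivots. For a non-pivot $q$, subtracting a combination of earlier pivots from coordinate $q$ gives a functional that vanishes on $\mathcal W$. It equals one on the user of $S$ that owns $q$, and zero on all other users of $S$. That user is thus resolved no later than the stage of $q$. Hence
\[
\val(S)\ge\sum_{j=1}^L\frac{m(c_j-c_{j-1})-\eta^2mc_j}{c_j}\ge mL\Big(\frac{\eta}{1+\eta}-\eta^2\Big)\ge(1-2\eta)m\eta L.
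\]
With (\ref{eq:K}) this proves the first claim.

\emph{Small value.} Fix $S$. Deleting its unresolved users does not decrease $\val(S)$, so assume that its vectors are linearly independent. Within one copy, $\ab_{(i,o)}$ is a linear function of $(\zb_o,\eb_{g(o)})$. Thus Lemma~\ref{lem:base}(2) applies to any set of options that $S$ uses in a single copy.

Let $j_0$ be the least $j$ with $r_{k_j}(S)\le mc_j$. It exists because $|S|\le mc_L$. For $l<j_0$ and $u\in S$ we have $r_{k_l}(S\setminus\{u\})\ge mc_l$. By (\ref{eq:gen}), $j(u)\ge j_0$ for every $u\in S$. Put $S_{j_0-1}=S$ and
\[
S_j=\{u=(i,o)\in S:\ i>c_j,\ j(u)>j\},\qquad j_0\le j\le L,
\]
where $j(u)$ always refers to $S$. These sets decrease to $S_L=\emptyset$. Every $u\in S_{j-1}$ has $j(u)\ge j$, so
\begin{equation}\label{eq:peel}
\val(S)\le\sum_{j=j_0}^L\frac{|S_{j-1}\setminus S_j|}{c_j}.
\end{equation}
Define $\phi_{j_0-1}=m$ and $\phi_j=r_{k_j}(S_j)/c_j$ for $j\ge j_0$. Lemma~\ref{lem:rank}(1) and the choice of $j_0$ give
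\begin{equation}\label{eq:phi}
r_k(S_{j-1})\le k\phi_{j-1}/G\qquad\text{for }j\ge j_0\text{ and }k\ge k_j.
\end{equation}
In particular, $0\le\phi_j\le\phi_{j-1}\le m$.

Fix $j\ge j_0$. Call a user of $S_{j-1}$ \emph{near} if its copy is at most $c_j$, and \emph{far} otherwise. Let $R$ be the sum, over $i\le c_j$, of $\rk\{\zb_o:(i,o)\in S_{j-1}\}$. By Lemma~\ref{lem:base}(2), there are at most $(1+\xi)R+\xi mc_j$ near users. Let $d$ be the number of far users with $j(u)=j$. Then
\[
|S_{j-1}\setminus S_j|\le(1+\xi)(R+d)+\xi mc_j.
\]
The own coordinate of a far user lies outside the $j$-prefix. Its $j$-prefix is therefore a fixed linear function of $\zb_u^{(k_j)}$. So for each of the $d$ users, $\zb_u^{(k_j)}$ lies outside the span of the corresponding vectors of the other far users. The far users consequently have $r_{k_j}$ equal to $d+r_{k_j}(S_j)$. Lemma~\ref{lem:rank}(2) and (\ref{eq:phi}) now give
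\[
R+d+c_j\phi_j\le r_{k_j+c_j}(S_{j-1})\le(1+1/G)c_j\phi_{j-1}.
\]
It follows that
\[
\frac{|S_{j-1}\setminus S_j|}{c_j}\le(1+\xi)\Big(\phi_{j-1}-\phi_j+\frac mG\Big)+\xi m.
\]
Substituting into (\ref{eq:peel}), and using $L/G=\eta$ and $L\xi=\eta^3$, we obtain
\[
\val(S)\le(1+\xi)(1+\eta)m+\eta^3m\le(1+2\eta)m.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:base}
From the label cover instance one can construct $m=|E|/\xi$ groups of $|\Sigma|$ options each, and random integer vectors $\zb_o$ of polynomial dimension, such that the following hold with probability at least $0.99$.
\begin{enumerate}
\item If the value is $1$, one option can be chosen from each group so that the chosen vectors have rank at most $\xi m$.
\item If the value is at most $\xi^4$, then every set $A$ of options for which the vectors $(\zb_o,\eb_{g(o)})$ are linearly independent satisfies
\[
|A|\le(1+\xi)\rk\{\zb_o:o\in A\}+\xi m.
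\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Create $\deg(v)/\xi$ groups for each left vertex $v$, and $\deg(v')$ \emph{ports} for each right vertex $v'$. There are $m$ groups and $\xi m$ ports. A group of $v$ has one option for each label $a\in\Sigma$. The entries of $\zb_o$ are indexed by pairs consisting of a port and a label in $\Sigma'$. Its support consists of all pairs $(t,\pi_e(a))$ in which $e=vv'$ is an edge and $t$ is a port of $v'$. The entries on the support are random.

By the Schwartz--Zippel lemma and a union bound over the at most $2^K$ sets $A$, the following holds with probability at least $0.99$. For every $A$, the rank of its vectors equals the size of a maximum matching between its options and their support positions.

A labeling that satisfies all edges uses one position per port. This proves the first claim.

For the second claim, K\H{o}nig's theorem gives $A_1\subseteq A$ and a set $Z$ of positions with $|A_1|+|Z|=\rk\{\zb_o:o\in A\}$, such that all options in $A\setminus A_1$ are supported in $Z$. Call a group \emph{good} if it has an option supported in $Z$, and let $fm$ be the number of good groups. Linear independence gives $|A\setminus A_1|\le|Z|+fm$. It remains to show that $fm\le\xi|Z|+\xi m$.

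This is clear if $|Z|\ge m/\xi$. Otherwise the lists $Z_t=\{a':(t,a')\in Z\}$ have average size at most $\xi^{-2}$ over the ports. Let each left vertex pick one of its groups uniformly and, if it is good, use the label of an option supported in $Z$. Let each right vertex pick one of its ports $t$ uniformly and then a uniform label from $Z_t$. In the remaining cases labels are arbitrary. For a uniform edge, the picked group is uniform among all groups, and the picked port is uniform among all ports. If the group is good, the edge is satisfied with probability at least $1/|Z_t|$. By the Cauchy--Schwarz inequality,
\[
\xi^4\ge\mathbb E\Big[\frac{\mathbf 1[\text{good}]}{|Z_t|}\Big]\ge f^2\xi^2,
\]
where the quotient is read as zero for a group that is not good. Hence $f\le\xi$.
\end{IEEEproof}

\begin{lemma}\label{lem:rank}
For every set $S$ of users the following hold.
\begin{enumerate}
\item The ratio $r_k(S)/k$ is nonincreasing in $k\ge1$.
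\item For all $k,c\ge1$,
\[
r_{k+c}(S)\ge\sum_{i\le c}\rk\{\zb_o:(i,o)\in S\}+r_k(\{(i,o)\in S:i>c\}).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal R_l$ be the space of functions $(i,o)\mapsto i^l\langle\theta,\zb_o\rangle$ on $S$. Then $r_k(S)=\dim(\mathcal R_0+\dots+\mathcal R_{k-1})$. The increment $r_{k+1}-r_k$ is at most the dimension of $\mathcal R_k$ modulo $\mathcal R_1+\dots+\mathcal R_{k-1}$. Multiplication by $i$ is invertible and maps $\mathcal R_l$ onto $\mathcal R_{l+1}$, so that dimension equals $r_k-r_{k-1}$. Thus $r_k$ is concave with $r_0=0$, which proves the first claim.

For the second, $r_{k+c}(S)$ is the dimension of the space of functions $(i,o)\mapsto\langle\Theta(i),\zb_o\rangle$, where $\Theta$ is a vector polynomial of degree less than $k+c$. Restrict these functions to the copies $i\le c$. By interpolation, the image has dimension equal to the sum in the claim. The kernel contains the functions arising from $\Theta(i)=\Theta'(i)\prod_{l=1}^c(i-l)$ with $\deg\Theta'<k$. The product is nonzero for $i>c$, so these functions form a space whose dimension is the last term in the claim.
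\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{PZZR} N. Prasad, H. Zhang, H. Zhu and S. Rangarajan, ``Multi-user scheduling in the 3GPP LTE cellular uplink,'' \emph{IEEE Trans. Mobile Comput.}, doi:10.1109/TMC.2012.230; arXiv:1201.3869.
\bibitem{PZZRb} N. Prasad, H. Zhang, H. Zhu and S. Rangarajan, ``Multi-user MIMO scheduling in the fourth generation cellular uplink,'' \emph{IEEE Trans. Wireless Commun.}, 2013; arXiv:1108.0013.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, 1978.
\bibitem{survey} E. Casta\~neda, A. Silva, A. Gameiro and M. Kountouris, ``An overview on resource allocation techniques for multi-user MIMO systems,'' arXiv:1611.04645, 2016.
\bibitem{PS} V. Palhares and C. Studer, ``An optimization-based user scheduling framework for multiuser MIMO systems,'' arXiv:2603.02998, 2026.
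\bibitem{DS05} G. Dimi\'c and N. D. Sidiropoulos, ``On downlink beamforming with greedy user selection: Performance analysis and a simple new algorithm,'' \emph{IEEE Trans. Signal Process.}, 2005.
\bibitem{YG} T. Yoo and A. Goldsmith, ``On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming,'' \emph{IEEE J. Sel. Areas Commun.}, 2006.
\bibitem{CACC} S. S. Christensen, R. Agarwal, E. de Carvalho and J. M. Cioffi, ``Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design,'' \emph{IEEE Trans. Wireless Commun.}, 2008.
\bibitem{SRLH} Q. Shi, M. Razaviyayn, Z.-Q. Luo and C. He, ``An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel,'' \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{LZ} Z.-Q. Luo and S. Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2008.
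\bibitem{LDL} Y.-F. Liu, Y.-H. Dai and Z.-Q. Luo, ``Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms,'' \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{CM} A. \c{C}ivril and M. Magdon-Ismail, ``On selecting a maximum volume sub-matrix of a matrix and related problems,'' \emph{Theoret. Comput. Sci.}, 2009.
\bibitem{NST} A. Nikolov, M. Singh and U. Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' in \emph{Proc. SODA}, 2019.
\bibitem{DLM} M. Derezi\'nski, F. Liang and M. W. Mahoney, ``Bayesian experimental design using regularized determinantal point processes,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{MR} D. Moshkovitz and R. Raz, ``Two-query PCP with subconstant error,'' \emph{J. ACM}, 2010.
\bibitem{DSt} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. STOC}, 2014.
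\bibitem{DFHS} E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour, ``Combination can be hard: Approximability of the unique coverage problem,'' \emph{SIAM J. Comput.}, 2008.
\bibitem{BBFNS} A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber, ``A unified approach to approximating resource allocation and scheduling,'' \emph{J. ACM}, 2001.
\bibitem{CQ} C. Chekuri and K. Quanrud, ``Independent sets in elimination graphs with a submodular objective,'' arXiv:2307.02022, 2023.
\bibitem{VT} P. Viswanath and D. N. C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink--downlink duality,'' \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{SB} M. Schubert and H. Boche, ``Solution of the multiuser downlink beamforming problem with individual SINR constraints,'' \emph{IEEE Trans. Veh. Technol.}, 2004.
\bibitem{Z} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory Comput.}, 2007.
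\end{thebibliography}
\end{document}
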